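\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}\par\smallskip}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{\Large Sharp weak-dependence thresholds for confidence intervals\\ for the categorical Gini correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The categorical Gini correlation $\rho_g$ measures dependence between a vector in $\R^d$ and a class label. Hewage and Sang \cite{HS} built jackknife empirical likelihood (JEL) intervals for a fixed nonzero $\rho_g$. We determine how fast $\rho_g$ may tend to zero. Observations are i.i.d., the dimension and the number of classes are fixed, the class probabilities are bounded below, and the class densities lie under a fixed bounded polynomial envelope with finite second moment. We prove that the asymptotic standard deviation of the sample correlation is at least a constant times $\rho_g$, and at least a constant times $\rho_g^{(2d+3)/(2d+4)}$ if the class densities are unimodal. Both exponents are attained, the second by log-concave classes. As a result, the JEL interval, with class proportions recomputed at each deletion, is uniformly asymptotically exact over $\rho_g\ge r_n$ if and only if $r_n\gg n^{-1/2}$ in the first case and $r_n\gg n^{-(d+2)/(2d+3)}$ in the second. The bounds also give the order of the shortest nonparametric confidence interval at each small value of $\rho_g$.
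\end{abstract}

\noindent{\bf Keywords:} Categorical Gini correlation; Energy distance; Jackknife empirical likelihood; Lower bound; Wilks' theorem.

\vskip.2cm
\noindent\textit{MSC 2020 subject classification}: 62G15, 62G20, 62H20

\section{Introduction}
Let $\X$ be a random vector in $\R^d$ with distribution $F$, and let $Y$ be a label that equals $L_k$ with probability $p_k$, $k=1,\dots,K$. Write $F_k$ for the distribution of $\X$ in class $k$. Dang \emph{et al.} \cite{Dang} compare $F_k$ with $F$ through the energy distance \cite{SR},
\begin{equation}\label{T}
T(F_k,F)=c(d)\int_{\R^d}\frac{|\hat F_k(t)-\hat F(t)|^2}{\|t\|^{d+1}}\,dt,\qquad c(d)=\frac{\Gamma((d+1)/2)}{\pi^{(d+1)/2}},
\end{equation}
where $\hat F$ is the characteristic function of $F$. Their categorical Gini correlation is
\[
\rho_g=\frac{\sum_kp_kT(F_k,F)}{\Delta}=1-\frac{\sum_kp_k\Delta_k}{\Delta}.
\]
Here $\Delta$ and $\Delta_k$ are the mean distances between two independent draws from $F$ and from $F_k$. The correlation lies in $[0,1]$ and vanishes exactly under independence.

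Hewage and Sang \cite{HS} applied the jackknife empirical likelihood (JEL) of Jing, Yuan and Zhou \cite{Jing} to $\rho_g$. Their Wilks theorem, like the normal limit in \cite{Dang}, concerns a fixed law with $\rho_g\ne0$. Yet small correlations are common, and the simulations in \cite{HS} go down to about $0.01$. How far can the condition $\rho_g\ne0$ be relaxed, and how short can an interval be when $\rho_g$ is small?

Both questions turn on the asymptotic standard deviation $\sigma_g$ of the sample correlation. For the laws considered here, the ratio of the estimate to $\rho_g$ tends to one as soon as $n\rho_g\to\infty$, which suggests a threshold at $1/n$. The true thresholds are much larger, because $\sigma_g$ can be much smaller than $\rho_g^{1/2}$. Our main result says exactly how much smaller. Under the tail and class-size conditions of Section \ref{sec:main}, the orders are as follows.

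\begin{center}
\begin{tabular}{llll}
\toprule
Class densities & Smallest $\sigma_g$ & Threshold for JEL & Shortest interval\\
\midrule
bounded & $\rho_g$ & $n^{-1/2}$ & $\rho_gn^{-1/2}+n^{-1}$\\[2pt]
bounded and unimodal & $\rho_g^{(2d+3)/(2d+4)}$ & $n^{-(d+2)/(2d+3)}$ & $\rho_g^{(2d+3)/(2d+4)}n^{-1/2}+n^{-1}$\\
\bottomrule
\end{tabular}
\end{center}

\noindent For univariate log-concave classes, for instance, the threshold is $n^{-3/5}$.

It is known that the limit of a $U$-statistic depends on which of its linear and quadratic parts dominates \cite{Huang}. Matsushita and Otsu \cite{MO} showed that JEL loses its chi-square limit when the quadratic part matters, and traced this to the bias of Efron and Stein \cite{ES}. The same mechanism operates here. To locate the transition in terms of $\rho_g$, one needs a lower bound on the linear part. Wei, Jalali and Sutherland \cite{Wei} showed that this part can vanish at a nonzero maximum mean discrepancy. They also gave qualitative conditions that exclude this for bounded kernels. The $n^{-1/2}$ lower bounds for kernel discrepancies in \cite{CKS} concern the hardest law, whereas ours hold at every law in the class. We know of no earlier sharp lower bound for $\sigma_g$ in terms of $\rho_g$.

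The unimodal case uses a bound on the Hellinger distance by the energy distance. Gerber \emph{et al.} \cite{Gerber} proved sharp bounds of this kind for total variation and Sobolev densities, and our Lemma \ref{lem:hel} is a weighted analogue at smoothness $1/2$. Its smoothing step follows the approach of Meckes and Meckes \cite{Meckes} for log-concave laws. The bounded case needs a different argument, since the classes may then have disjoint supports however small $\rho_g$ is.

Section \ref{sec:main} states the results, and Section \ref{sec:ex} constructs the extremal laws. Section \ref{sec:con} concludes. The proofs are collected in the Appendix.

\section{Lower bounds for the categorical Gini correlation}\label{sec:main}

\subsection{The asymptotic variance}
Let $(\X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with class sizes $n_k$ and proportions $\hat p_k=n_k/n$. Let $U_n$ and $U_{n_k}$ be the average distances over distinct pairs in the whole sample and in class $k$. Put $\bar U=\sum_k\hat p_kU_{n_k}$ and $\hat\rho_g=1-\bar U/U_n$. Define
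\[
g_k(x)=\int\|x-y\|\,dF_k(y),\qquad g=\sum_kp_kg_k,\qquad
u_k=g_k-(1-\rho_g)g-\tfrac12\{\Delta_k-(1-\rho_g)\Delta\}.
\]
Let $\xi=-2u_k(\X)$ when $Y=L_k$. Then $\E\xi=0$, and $\xi/\Delta$ is the influence function of $\hat\rho_g$; see (\ref{sum}) below. The asymptotic variance is therefore
\[
\sigma_g^2=\E\xi^2/\Delta^2 .
\]

\begin{remark}\rm
Contrary to the arguments in \cite{Dang,HS}, dependence alone does not make the first-order term nonzero. Let $\X$ be uniform on the vertices of a square, and let $Y$ indicate the left or right side. Then $\rho_g=\sqrt2-1$. By symmetry $\xi$ is constant, so $\sigma_g=0$.
\end{remark}

Fix $d\ge1$, $K\ge2$, $q>d+2$, $0<p_0\le1/(2K)$ and $M\ge M_0(d,q)$, where $M_0$ is large enough to admit the examples of Section \ref{sec:ex}. Consider the conditions
\begin{description}
\item[C1.] Each $F_k$ has a density $f_k(x)\le M(1+\|x\|)^{-q}$;
\item[C2.] $p_k\ge p_0$ for every $k$;
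\item[C3.] Each $f_k$ is unimodal, that is, $\{f_k>t\}$ is convex for every $t>0$.
\end{description}
Let $\cB$ be the set of laws satisfying \textbf{C}1--\textbf{C}2, and $\cU$ the set satisfying \textbf{C}1--\textbf{C}3. Nonsingular normal and exponential classes satisfy \textbf{C}1 and \textbf{C}3 for suitable $M$. Throughout, $(\cP,\gamma)$ stands for either of the pairs
\[
(\cB,\,1)\qquad\text{and}\qquad\Big(\cU,\,\frac{2d+3}{2d+4}\Big).
\]
Positive constants $c,C$ depend only on $d,K,q,p_0,M$ unless indicated otherwise.

\begin{theorem}\label{th:var}
Every law in $\cP$ satisfies
\[
c\,\rho_g^{\gamma}\le\sigma_g\le C\rho_g^{1/2}.
\]
For every sufficiently small $r>0$, some law in $\cP$ has $\rho_g=r$ and $\sigma_g\le Cr^\gamma$. Its class densities can be taken infinitely differentiable when $\cP=\cB$, and log-concave when $\cP=\cU$.
\end{theorem}

\subsection{The threshold for JEL}
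As in \cite{HS}, set $W_n(r)=(1-r)U_n-\bar U$ and $\hat V_i(r)=nW_n(r)-(n-1)W_{n-1}^{(-i)}(r)$. The statistic $W_{n-1}^{(-i)}$, including its class proportions, is computed without observation $i$. The JEL ratio and interval are
\begin{gather*}
\cR(r)=\max\Big\{\prod_in\pi_i:\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_i\hat V_i(r)=0\Big\},\\
I_\alpha=\{r:-2\log\cR(r)\le\chi^2_{1,1-\alpha}\}.
\end{gather*}
The appendix of \cite{HS} instead keeps $\hat p_k$ fixed when deleting an observation. We denote that version by $\hat V_i^\circ$ and $I^\circ_\alpha$. Under i.i.d.\ sampling it can be miscalibrated even at a fixed law (Remark \ref{rem:frozen}).

\begin{theorem}\label{th:wilks}
Let $0<\alpha<1$ and $0<r_n\to0$. Then
\[
\sup_{P\in\cP:\ \rho_g\ge r_n}\big|P(\rho_g\in I_\alpha)-(1-\alpha)\big|\to0
\qquad\text{if and only if}\qquad nr_n^{2\gamma}\to\infty .
\]
The condition is also necessary for $I_\alpha^\circ$. When $\cP=\cU$, it remains necessary if the supremum is restricted to log-concave classes.
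\end{theorem}

The proof produces over-coverage at the threshold. Below the threshold, the interval can also under-cover.

\begin{theorem}\label{th:under}
Let $r_n>0$ and $nr_n^{2\gamma}\to0$. For all large $n$ there are laws $P_n\in\cP$ with $\rho_g=r_n$, log-concave within classes when $\cP=\cU$, such that $P_n(\rho_g\notin I_\alpha)\to\alpha^*$ for every $\alpha\in(0,1)$. The limit satisfies $\alpha^*=\alpha^{o(1)}$ as $\alpha\to0$. If $\cP=\cU$, $d=1$, $K=2$ and $\alpha=0.05$, then $\alpha^*>0.09$.
\end{theorem}

\subsection{The shortest confidence interval}
The last result applies to all procedures. Let $\cB'$ be defined like $\cB$, with $(2M,p_0/2)$ in place of $(M,p_0)$. Call an interval \emph{honest} if it covers $\rho_g$ with probability at least $1-\alpha$ under every law in $\cB'$.

\begin{theorem}\label{th:len}
Fix $0<\alpha<1/2$. There are $c_\alpha>0$ and $n_0$ such that the following hold for $n\ge n_0$.
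\begin{enumerate}
\item[(i)] At every law in $\cB$, every honest interval has length at least $c_\alpha(\sigma_gn^{-1/2}+n^{-1})$ with probability at least $1/2-\alpha$.
\item[(ii)] Some honest interval has length $O_P(\sigma_gn^{-1/2}+n^{-1})$ uniformly over $\cB$.
\end{enumerate}
Hence, for small $r$, the shortest honest length attainable at any law in $\cP$ with $\rho_g=r$ has order $r^\gamma n^{-1/2}+n^{-1}$.
\end{theorem}

\section{Extremal examples}\label{sec:ex}
Take $p_1=1/2$ and $p_2=\dots=p_K=1/(2K-2)$. Let $\cL$ be the Laplacian. For small $h>0$, set
\[
f_1=f_0+\nu,\qquad f_2=\dots=f_K=f_0-\nu,\qquad \nu=a(h^2\cL)^{d+1}\zeta_h ,
\]
so that $\X$ has marginal density $f_0$. The constant $a>0$ is small and depends only on $d$. We use two choices of $f_0$ and $\zeta_h$, each with a volume factor $v$.
\begin{itemize}
\item \textbf{Oscillation}, for $\cB$. The density $f_0$ is standard normal, and $\zeta_h(x)=\zeta(x)\sin(x_1/h)$ for a fixed nonzero $\zeta\in C_c^\infty(\R^d)$. Put $v=1$.
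\item \textbf{Boundary layer}, for $\cU$. With $y=(\|x\|-1)/h$, take $f_0\propto\exp(-y_+^2)$ and $\zeta_h(x)=\zeta(y)$ for a fixed nonzero $\zeta\in C_c^\infty(1,2)$. Put $v=h$.
\end{itemize}
The first is the usual high-frequency perturbation. Log-concavity limits such perturbations in the bulk of a density, but leaves room for them near a steep edge, which the second example uses. We show in the Appendix that in both cases
\begin{equation}\label{orders}
\rho_g\asymp h^{d+1}v,\qquad\sigma_g\asymp h^{d+1}v^{1/2}\asymp\rho_g^\gamma .
\end{equation}
As $h\to0$, all classes converge weakly to one law $F_*$. It is standard normal in the first example and uniform on the unit ball in the second.

\section{Conclusions and future work}\label{sec:con}
We have found the smallest possible variance of the sample Gini correlation, in order, for bounded and for unimodal class densities. This gives the exact range of correlations over which the JEL interval is uniformly calibrated, and the limit on how short an honest interval can be.

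The thresholds describe whole classes of laws, and a particular parametric family may do better. Our constants are not explicit and depend on $d$, $K$ and the envelope. Their behavior in growing dimension, or when classes concentrate near a subspace, is left open.

\section{Appendix}
Write $\rho=\rho_g$, $\sigma=\sigma_g$ and $f=\sum_kp_kf_k$. By \textbf{C}1, $c\le\Delta\le C$, and $\|\X\|^2$ is uniformly integrable.

By Schoenberg's theorem \cite{Sch}, there is a map $\phi$ from $\R^d$ into a separable Hilbert space with $\phi(0)=0$ and $|\phi(x)-\phi(y)|^2=\|x-y\|$. Let $\mu_k$ and $\mu$ be its means under $F_k$ and $F$. Then $g_k=|\phi-\mu_k|^2+\Delta_k/2$ and $T(F_k,F)=2|\mu_k-\mu|^2$. By \textbf{C}2, $T(F_k,F)$ and $T(F_k,F_l)$ are at most $C\rho$. Moreover
\[
u_k=|\phi-\mu_k|^2-(1-\rho)|\phi-\mu|^2=\rho|\phi-\mu|^2-2\langle\phi-\mu,\mu_k-\mu\rangle+|\mu_k-\mu|^2 .
\]
This gives two facts that we use repeatedly:
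\begin{gather}
\sum_kp_ku_k=\rho g\ge\rho\Delta/2\quad\text{on }\R^d,\label{key}\\
|u_k(x)|\le C\big\{\sqrt{\rho(1+\|x\|)}+\rho(1+\|x\|)\big\}.\label{growth}
\end{gather}
The bound $\sigma\le C\rho^{1/2}$ follows from (\ref{growth}).

We also use a standard fact on homogeneous distributions. For a multi-index $\beta$ with $|\beta|\ge2$, the Fourier transform of $\partial^\beta\|x\|$ is a nonzero constant times $t^\beta\|t\|^{-d-1}$. Since $u_k$ differs by a constant from $\|\cdot\|*\{f_k-(1-\rho)f\}$, Plancherel's theorem gives
\begin{equation}\label{top}
\|\nabla^{d+1}u_k\|_2\le C\|f_k-(1-\rho)f\|_2\le C .
\end{equation}

\pf{Proof of Theorem \ref{th:var}: the lower bound on $\cB$}
The idea is that $u_k$ is small where class $k$ lives. We show that $\sigma\ll\rho$ would force all classes to live in the same cubes of a fine grid, which contradicts (\ref{key}).

\begin{lemma}\label{lem:cube}
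Partition $\R^d$ by a grid of cubes of side $\ell\le1$. For $\theta>0$, let $D_k$ be the union of the cubes $J$ with $F_k(J)\ge\theta\ell^d$. Uniformly over the grid and over $\cB$, we have $F_k(D_k^c)\le\eta(\theta)$, where $\eta(\theta)\to0$ as $\theta\to0$, and
\begin{equation}\label{cube}
\ell^j\|\nabla^ju_k\|_{L^2(D_k)}\le C_\theta(\sigma+\ell^{d+1}),\qquad 0\le j\le d .
\end{equation}
\end{lemma}

\noindent\emph{Proof.} For every $R>0$, $F_k(D_k^c)\le\theta(2R+2)^d+F_k(\|x\|>R)$. This proves the first claim.

Now let $J$ be the unit cube, and let $0\le w\le M$ with $\int_Jw\ge\theta$. Every polynomial $\pi$ of degree at most $d$ satisfies $\|\pi\|_{H^d(J)}^2\le C_\theta\int_J\pi^2w$. Indeed, the pairs $(\pi,w)$ with $\|\pi\|_{H^d(J)}=1$ form a compact set when $w$ carries the weak-$*$ topology, and the integral is continuous and positive on it.

By the iterated Poincar\'e inequality, each $u\in H^{d+1}(J)$ lies within $C\|\nabla^{d+1}u\|_{L^2(J)}$ of such a polynomial in $H^d(J)$. Hence
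\[
\|u\|^2_{H^d(J)}\le C_\theta\Big\{\int_Ju^2w+\|\nabla^{d+1}u\|^2_{L^2(J)}\Big\}.
\]
Rescale this to each cube of $D_k$, with $u=u_k$ and $w=f_k$, and sum. Then use (\ref{top}) and $\int u_k^2f_k\le C\sigma^2$. \eop

Suppose that some sequence of laws in $\cB$ has $\rho>0$ and $\sigma/\rho\to0$. Limits below are along this sequence. Put $h=\rho^{1/(d+1)}\le1$. Let $j=1$ if $d=1$, and $j=2\lfloor d/2\rfloor$ otherwise. Put $\tau=d+1-j$, so that $1\le\tau\le(d+1)/2$.

\emph{Step 1.} We claim that
\begin{equation}\label{step1}
\int\|\nabla^ju_k\|\,f_k=o(h^\tau).
\end{equation}
Splitting the integral at $\|t\|=1/h$ and using (\ref{T}), we obtain
\[
\|\nabla^j(g_k-g)\|_2^2\le C\int\frac{|\hat F_k-\hat F|^2}{\|t\|^{2\tau}}\,dt
\le Ch^{2\tau-d-1}T(F_k,F)+Ch^{2\tau}\|f_k-f\|_2^2\le Ch^{2\tau}.
\]
For $d=1$ the first inequality holds because $g_k'-g'$ is twice the difference of the distribution functions. Also $\|\nabla^jg\|_\infty\le C$, since $f$ is bounded and $\|x\|^{1-j}$ is locally integrable. Recall that $\nabla^ju_k=\nabla^j(g_k-g)+\rho\nabla^jg$.

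Take a grid of side $\ell=\varepsilon h$, with $0<\varepsilon\le1$. Apply the Cauchy--Schwarz inequality on $D_k^c$ and on $D_k$, using the bounds above on the first set and (\ref{cube}) on the second. This gives
\[
h^{-\tau}\int\|\nabla^ju_k\|f_k\le C\eta(\theta)^{1/2}+C_\theta(\varepsilon^{-j}\sigma/\rho+\varepsilon^\tau).
\]
Pass to the limit along the sequence, then let $\varepsilon\to0$, and then $\theta\to0$. This proves (\ref{step1}).

\emph{Step 2.} Let $\kappa_\ell$ be the uniform density on $[-\ell/2,\ell/2]^d$. We claim that, for each fixed $\varepsilon$ and $\ell=\varepsilon h$,
\begin{equation}\label{step2}
\|(f_k-f)*\kappa_\ell\|_1\to0 .
\end{equation}
These functions have integral zero and uniformly small tails. It is therefore enough to show that their positive parts tend to zero in $L^2$.

If $d\ge2$, then $j$ is even and $\tau<d$. For a constant $b\neq0$, Plancherel's theorem gives
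\begin{align*}
\sum_kp_k\int(\cL^{j/2}u_k)f_k
&=b\int\Big\{\sum_kp_k|\hat F_k|^2-(1-\rho)|\hat F|^2\Big\}\frac{dt}{\|t\|^\tau}\\
&=b\int\Big\{\sum_kp_k|\hat F_k-\hat F|^2+\rho|\hat F|^2\Big\}\frac{dt}{\|t\|^\tau}.
\end{align*}
The left side is $o(h^\tau)$ by (\ref{step1}). So $\int_{\|t\|\le R/h}|\hat F_k-\hat F|^2dt\to0$ for every fixed $R$. On $\|t\|>R/h$, the factor $\hat\kappa_\ell(t)=\hat\kappa_1(\varepsilon ht)$ is uniformly small when $R$ is large. As $\|f_k-f\|_2\le C$, we get $\|(f_k-f)*\kappa_\ell\|_2\to0$.

If $d=1$, then $u_k''=2f_k-2(1-\rho)f$, which lies between $2(f_k-f)$ and $2f_k$. Consider an interval $J$ with $F_k(J)>F(J)$. Across $J$, the function $u_k'$ increases by at least $2\{F_k(J)-F(J)\}$, and $u_k'|u_k'|$ increases by at most $4\int_J|u_k'|f_k$. Since $y|y|-x|x|\ge(y-x)^2/2$ for $y\ge x$, every interval satisfies
\[
\{F_k(J)-F(J)\}_+^2\le2\int_J|u_k'|f_k .
\]
Integrating over the centers of the intervals of length $\ell$ gives
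\[
\big\|\{(f_k-f)*\kappa_\ell\}_+\big\|_2^2\le2\ell^{-1}\int|u_k'|f_k\to0 .
\]
This proves (\ref{step2}).

\emph{Step 3.} Fix $\theta$ with $K\eta(\theta)\le1/4$, and fix $\varepsilon$. The average of $\sum_J|F_k(J)-F(J)|$ over translations of the grid is the norm in (\ref{step2}). So we can choose grids for which this sum tends to zero for all $k$. Then $F(D_k^c)\le\eta(\theta)+o(1)$.

Eventually $D=\bigcap_kD_k$ has $F(D)\ge1/2$, and hence volume at least $1/(2M)$. By (\ref{key}) and (\ref{cube}),
\[
c\rho\le\|\rho g\|_{L^2(D)}\le\sum_kp_k\|u_k\|_{L^2(D_k)}\le C_\theta(\sigma+\varepsilon^{d+1}\rho).
\]
For $\varepsilon$ small enough, this contradicts $\sigma/\rho\to0$. \eop

\pf{Proof of Theorem \ref{th:var}: the lower bound on $\cU$}
The integral in the next lemma is within absolute constants of the squared Hellinger distance.

\begin{lemma}\label{lem:hel}
If $f_1,f_2$ satisfy \textup{\textbf{C}1} and \textup{\textbf{C}3}, then
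\[
\int\frac{(f_1-f_2)^2}{\max(f_1,f_2)}\le C\,T(F_1,F_2)^{1/(d+2)} .
\]
\end{lemma}

\noindent\emph{Proof.} Write $T=T(F_1,F_2)$, which we may assume positive. The convex set $\{f_k>t\}$ lies in the ball of radius $R_t=(M/t)^{1/q}$. For $\lambda=2^{-i}M$, $i\ge0$, let $E_\lambda=\{\lambda/2<\max(f_1,f_2)\le\lambda\}$. We claim that, for every $h>0$,
\begin{equation}\label{level}
\int_{E_\lambda}(f_1-f_2)^2\le C\big(h^{-d-1}T+\lambda^2R_\lambda^{d-1}h\big).
\end{equation}
For $h\ge R_\lambda$ this holds because $E_\lambda$ has volume at most $CR_\lambda^d$.

For $h<R_\lambda$, rescale a fixed smooth probability density to a density $\kappa$ supported in the ball of radius $h$. Then $|\hat\kappa(t)|^2\le C\|ht\|^{-d-1}$, so $\|(f_1-f_2)*\kappa\|_2^2\le Ch^{-d-1}T$. On $E_\lambda$ we have $|f_1-f_2|\le\lambda$, and therefore
\[
|f_1-f_2|\le|(f_1-f_2)*\kappa|+w_1+w_2,\qquad w_k=\min(\lambda,|f_k-f_k*\kappa|).
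\]
For $x\in E_\lambda$, the value $w_k(x)$ is at most the oscillation of $\min(f_k,2\lambda)$ on the ball of radius $h$ about $x$. That oscillation is at most the measure of the set of $t\in(0,2\lambda)$ for which the ball meets the boundary of $\{f_k>t\}$.

By convexity, the $h$-neighborhood of this boundary has volume at most $Ch(R_t+h)^{d-1}$. Since $q>d-1$,
\[
\int_{E_\lambda}w_k^2\le C\lambda h\int_0^{2\lambda}(R_t+h)^{d-1}dt\le C\lambda^2R_\lambda^{d-1}h .
\]
This proves (\ref{level}).

Choose $h^{d+2}=T/(\lambda^2R_\lambda^{d-1})$ and divide by $\lambda/2$. The set $E_\lambda$ then contributes at most $C(T\lambda^dR_\lambda^{d^2-1})^{1/(d+2)}$ to the integral in the lemma. These terms form a convergent geometric series in $i$, because $qd>d^2-1$. \eop

Let $m=\min_kf_k$, $\omega=\int m$ and $H=\sum_kp_k\int(f_k-m)^2/f_k$. At each point $m$ equals some $f_l\le f_k$, so Lemma \ref{lem:hel} gives $H\le C\rho^{1/(d+2)}$. By Cauchy--Schwarz, $1-\omega\le H^{1/2}$. Integrate (\ref{key}) against $m$ and use $\sum_kp_k\int u_kf_k=0$:
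\[
\frac{\rho\Delta\omega}{2}\le\sum_kp_k\int u_k(m-f_k)\le\frac{\sigma\Delta}{2}H^{1/2}.
\]
For $\rho$ below a constant we have $\omega\ge1/2$, and so $\sigma\ge c\rho^{1-1/(2d+4)}$. For larger $\rho$ this follows from the bound on $\cB$. \eop

\pf{Proof of Theorem \ref{th:var}: sharpness}
In both examples $\int\nu=0$, and $|\nu|\le f_0/2$ when $a$ is small. So the $f_k$ are densities satisfying \textbf{C}1.

In the boundary layer example, $h^2\cL$ acts on radial functions as $\partial_y^2+(d-1)h(1+hy)^{-1}\partial_y$. Thus $-\log f_k$ equals a constant plus $y_+^2$ plus a function supported in $(1,2)$, whose $C^2$ norm is $O(a)$ uniformly in $h\le1$. For small $a$, this sum is convex and nondecreasing in $y$. Hence $f_k$ is log-concave.

Differentiation gives $\|\nabla^i\zeta_h\|_2^2\le C_ih^{-2i}v$ for each $i\ge0$, and $\|\nabla\zeta_h\|_2^2\ge ch^{-2}v$ for small $h$. The function
\[
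s\mapsto v^{-1}\int\|ht\|^{2s}|\hat\zeta_h(t)|^2dt
\]
is log-convex. It is therefore bounded above for each $s\ge0$ and bounded below for each $s\ge1$, uniformly in small $h$. Let $g_\nu=\|\cdot\|*\nu$, whose Fourier transform is a constant times $h^{d+1}\|ht\|^{d+1}\hat\zeta_h$. Taking $s=3(d+1)/2$ and $s=d+1$ gives
\begin{equation}\label{norms}
\rho\Delta=T(F_1,F)=-\int g_\nu\nu\asymp h^{d+1}v,\qquad\|g_\nu\|_2\asymp h^{d+1}v^{1/2}.
\end{equation}
Put $\bar g_\nu=\int g_\nu f_0$. With the upper sign for $k=1$ and the lower sign otherwise,
\begin{equation}\label{exu}
\Delta_k=(1-\rho)\Delta\pm2\bar g_\nu,\qquad u_k=\pm(g_\nu-\bar g_\nu)+\rho g .
\end{equation}
Hence $\sigma\le C(\|g_\nu\|_2+\rho)\le C\rho^\gamma$. Together with the lower bounds, this proves (\ref{orders}). Finally, $\rho$ is continuous in $h$ and tends to zero, so it takes every small positive value. \eop

\pf{Expansion of the JEL ratio}
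Consider any sequence of laws in $\cB$, indexed by $n$. With probability tending to one, all $n_k\ge3$. Let $\phi_i=\phi(\X_i)$, with overall sample mean $\hat\mu$ and class means $\hat\mu_k$. We have $(n-1)U_n=2\sum_i|\phi_i-\hat\mu|^2$, and likewise within classes. For $i$ in class $k$, it follows that $\hat V_i(r)=(1-r)A_i-B_i$, where
\[
A_i=\frac{2n|\phi_i-\hat\mu|^2-U_n}{n-2},\qquad
B_i=n_kU_{n_k}-(n_k-1)U^{(-i)}_{n_k-1}=\frac{2n_k|\phi_i-\hat\mu_k|^2-U_{n_k}}{n_k-2}.
\]
Write $\hat V_i=\hat V_i(\rho)=\xi_i+\delta_i$. Expanding the squares gives, uniformly in $i$,
\begin{equation}\label{delta}
\delta_i=4\langle\phi_i-\mu_k,\hat\mu_k-\mu_k\rangle-4(1-\rho)\langle\phi_i-\mu,\hat\mu-\mu\rangle+O_P(n^{-1})(1+\|\X_i\|).
\end{equation}
In particular, $\sum_i\delta_i^2=O_P(1)$ and $\max_i|\delta_i|=o_P(1)$. We also have the exact identity
\begin{equation}\label{sum}
\sum_i\hat V_i=nU_n(\hat\rho_g-\rho)=\sum_i\xi_i+Q_n,
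\end{equation}
where
\[
Q_n=\sum_k\big(2n_k|\hat\mu_k-\mu_k|^2-U_{n_k}\big)-(1-\rho)\big(2n|\hat\mu-\mu|^2-U_n\big)=O_P(1).
\]

Put $s_n^2=n\E\xi^2=n\sigma^2\Delta^2$. If $\liminf s_n>0$, then Lindeberg's condition holds:
\begin{equation}\label{lind}
\E\,\xi^21\{|\xi|>\varepsilon s_n\}=o(\E\xi^2)\quad\text{for every }\varepsilon>0 .
\end{equation}
Indeed, on this event (\ref{growth}) forces $\rho(1+\|\X\|)\ge c_\varepsilon$, and so $|\xi|\le C_\varepsilon\rho(1+\|\X\|)$. Theorem \ref{th:var} gives $s_n\ge c\sqrt n\rho$, so the event also implies $1+\|\X\|\ge c_\varepsilon\sqrt n$. By uniform integrability, the left side of (\ref{lind}) is $o(\rho^2)$, which is $o(\sigma^2)$. Consequently,
\begin{equation}\label{clt}
\sum_i\xi_i/s_n\stackrel{d}{\to}\mathcal N(0,1),\qquad\sum_i\xi_i^2/s_n^2\stackrel{P}{\to}1,\qquad\max_i|\xi_i|/s_n\stackrel{P}{\to}0 .
\end{equation}

We finally recall the expansion of Owen \cite{Owen}. Suppose that, after division by $(\sum_i\hat V_i^2)^{1/2}$, the $\hat V_i$ have sum $O_P(1)$ and maximum modulus $o_P(1)$. Then
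\begin{equation}\label{owen}
-2\log\cR(\rho)=\Big(\sum_i\hat V_i\Big)^2\Big/\sum_i\hat V_i^2+o_P(1).
\end{equation}
To see this, normalize so that $\sum_i\hat V_i^2=1$. Both signs occur, because $\sum_i|\hat V_i|\to\infty$. The Lagrange multiplier satisfies $|\lambda|/(1+|\lambda|\max_i|\hat V_i|)\le|\sum_i\hat V_i|$. It is thus $O_P(1)$ and equals $\sum_i\hat V_i+o_P(1)$, and a Taylor expansion gives (\ref{owen}).

\begin{lemma}\label{lem:limit}
In either example of Section \ref{sec:ex}, let $h\to0$ and $s_n\to s\in[0,\infty)$. Let $\Sigma$ be the covariance operator of $\phi$ under $F_*$, and let $\lambda_j$ list its eigenvalues, each repeated $K-1$ times. Then
\[
-2\log\cR(\rho)\stackrel{d}{\to}\frac{(sZ+Q)^2}{s^2+S},\qquad Q=2\sum_j\lambda_j(Z_j^2-1),\quad S=16\sum_j\lambda_j^2Z_j^2,
\]
where $Z,Z_1,Z_2,\dots$ are independent standard normal variables.
\end{lemma}

\noindent\emph{Proof.} Put $G_k=\sqrt{n_k}(\hat\mu_k-\mu_k)$ and $N_k=G_k-\sqrt{p_k}\sum_l\sqrt{p_l}\,G_l$. Note that $\sum_k\sqrt{p_k}N_k=0$. By weak convergence and \textbf{C}1, the class covariance operators converge to $\Sigma$ in trace norm. So the $G_k$ converge to independent centered Gaussian elements with covariance $\Sigma$.

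Since $\rho\to0$ and $\mu_k-\mu\to0$, we have $\sqrt n(\hat\mu-\mu)=\sum_l\sqrt{p_l}\,G_l+o_P(1)$. Also $U_n$ and $U_{n_k}$ converge to $2\operatorname{tr}\Sigma$. Therefore
\begin{gather}
\delta_i=4n_k^{-1/2}\langle\phi_i-\mu_k,N_k\rangle+o_P(n^{-1/2})(1+\|\X_i\|),\label{delta2}\\
Q_n=2\sum_k|N_k|^2-2(K-1)\operatorname{tr}\Sigma+o_P(1),\qquad
\sum_i\delta_i^2=16\sum_k\langle N_k,\Sigma N_k\rangle+o_P(1).\nonumber
\end{gather}
The map from $(G_k)$ to $(N_k)$ is an orthogonal projection of rank $K-1$ in the class index. Hence $(Q_n,\sum_i\delta_i^2)$ converges in distribution to $(Q,S)$.

It remains to separate $\xi$ from these terms. Let $\Cov_k$ denote covariance under $F_k$, and put $b_k=-2\sqrt n\Cov_k(u_k,\phi)$. These vectors are bounded, and $b_2=\dots=b_K$. By (\ref{norms}) and (\ref{exu}),
\[
\Cov_1(u_1,\phi)-\Cov_2(u_2,\phi)=2\int g_\nu(\phi-\mu)f_0+2\rho\Delta(\mu_1-\mu)+\rho\{\Cov_1(g,\phi)-\Cov_2(g,\phi)\}.
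\]
The last two terms are $o(\rho)$, because both classes converge to $F_*$. They are thus $o(n^{-1/2})$.

For the first term, $\sqrt n\,g_\nu$ is bounded in $L^2$ by (\ref{orders}) and (\ref{norms}). It tends weakly to zero, since $\int_{\|t\|\le R}|\hat g_\nu|^2\le C(hR)^{2d+2}\|g_\nu\|_2^2$. The Hilbert-valued function $(\phi-\mu)f_0$ converges in $L^2$, and integration against its limit is a Hilbert--Schmidt operator. So the first term is also $o(n^{-1/2})$, and $b_1-b_2\to0$.

The covariance of $\sum_i\xi_i$ with the linearization of $N_k$ is $\sqrt{p_k}(b_k-\sum_lp_lb_l)\to0$. By (\ref{lind}) when $s>0$, and trivially when $s=0$, the sum $\sum_i\xi_i$ converges jointly with the $N_k$ to an independent $sZ$.

By H\"older's inequality, $\sqrt n\,\xi(\phi-\mu_k)$ has a bounded moment of order $4/3$. The law of large numbers and (\ref{delta2}) then give
\[
\sum_i\xi_i\delta_i=4\sum_k\sqrt{p_k}\langle b_k,N_k\rangle+o_P(1)=o_P(1).
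\]
Thus $(\sum_i\hat V_i,\sum_i\hat V_i^2)$ converges to $(sZ+Q,s^2+S)$, and $\max_i|\hat V_i|=o_P(1)$. As $S>0$ almost surely, (\ref{owen}) applies. \eop

\pf{Proof of Theorem \ref{th:wilks}}
Suppose that $nr_n^{2\gamma}\to\infty$. By Theorem \ref{th:var}, every sequence of laws in $\cP$ with $\rho\ge r_n$ has $s_n\to\infty$. Then $Q_n$ and the $\delta_i$ are negligible, so (\ref{clt}) holds with $\hat V_i$ in place of $\xi_i$. By (\ref{owen}), $-2\log\cR(\rho)\stackrel{d}{\to}\chi_1^2$. Since the sequence was arbitrary, the convergence is uniform.

Conversely, suppose that $nr_n^{2\gamma}$ is bounded along a subsequence. Fix a large $t$, and take the example with $n\rho^{2\gamma}=t$, so that $\rho\ge r_n$. By (\ref{orders}), along a further subsequence $s_n\to s$ with $s^2\asymp t$.

Let $\Phi$ be the standard normal distribution function and $z^2=\chi^2_{1,1-\alpha}$, $z>0$. By Lemma \ref{lem:limit}, the coverage converges to
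\[
\E\Big[\Phi\big(z\sqrt{1+S/s^2}-Q/s\big)+\Phi\big(z\sqrt{1+S/s^2}+Q/s\big)-1\Big].
\]
Both $Q$ and $S$ have moments of all orders, and their law does not depend on $s$. As $s\to\infty$, Taylor's formula shows that this expectation equals
\[
1-\alpha+z\Phi'(z)\,\frac{\E S-\E Q^2}{s^2}+o(s^{-2}).
\]
Now $\E S-\E Q^2=8\sum_j\lambda_j^2>0$. So the limiting coverage exceeds $1-\alpha$ when $t$ is large.

For the version with fixed proportions, $B_i$ is replaced by
\[
\bar U+\frac{(n-1)n_k}{n(n_k-1)}(B_i-U_{n_k}).
\]
Therefore $\sum_i\hat V_i^\circ=\sum_i\hat V_i$, and
\begin{equation}\label{frozen}
\hat V_i^\circ=\hat V_i+U_{n_k}-\bar U+O_P(n^{-1})(1+\|\X_i\|).
\end{equation}
In the examples, (\ref{exu}) gives $U_{n_k}-\bar U=O_P(n^{-1/2})$ and $\int u_kf_k=\pm\rho\bar g_\nu=o(n^{-1/2})$. With (\ref{delta2}), the latter shows that the sum of the $\hat V_i$ over each class is $o_P(\sqrt n)$. Hence
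\[
\sum_i(\hat V_i^\circ)^2=\sum_i\hat V_i^2+\sum_kn_k(U_{n_k}-\bar U)^2+o_P(1),\qquad\max_i|\hat V_i^\circ|=o_P(1).
\]
By (\ref{owen}), the statistic for $I_\alpha^\circ$ is at most $-2\log\cR(\rho)+o_P(1)$. So $I^\circ_\alpha$ over-covers as well. \eop

\begin{remark}\label{rem:frozen}\rm
Write $\Delta_Y=\Delta_k$ when $Y=L_k$. At a fixed law in $\cB$ with $\rho>0$, (\ref{frozen}) shows that the statistic for $I_\alpha^\circ$ converges to $\chi_1^2$ multiplied by $\E\xi^2/\E(\xi+\Delta_Y-\E\Delta_Y)^2$. This factor need not be one. Take two equally likely classes, uniform on $[0,1]$ and $[b,b+3]$. As $b\to\infty$, $\xi$ approaches $-2(g_k-\Delta_k)-(\Delta_k-\E\Delta_Y)$ in class $k$. The two terms are uncorrelated and each has variance $1/9$, so the factor tends to $2$.
\end{remark}

\pf{Proof of Theorem \ref{th:under}}
Take the example with $\rho=r_n$, so that $s_n\to0$. The law of $Q^2/S$ has no atoms, so Lemma \ref{lem:limit} gives $\alpha^*=P(Q^2/S>\chi^2_{1,1-\alpha})$.

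Put $\Lambda=\sum_j\lambda_j\in(0,\infty)$. For $\theta>0$, let $P'$ make the $Z_j$ independent $\mathcal N(0,(1+\theta^2\lambda_j^2)^{-1})$. As $\theta\to\infty$,
\[
\frac{dP}{dP'}\ge\prod_j(1+\theta^2\lambda_j^2)^{-1/2}=e^{-o(\theta)},
\]
by dominated convergence and $\log(1+x^2)\le x$. Moreover, $\E'S\le8\Lambda/\theta$ and $\E'\sum_j\lambda_jZ_j^2\to0$. So for large $\theta$, with $P'$-probability at least $1/2$, we have $S\le32\Lambda/\theta$ and $Q\le-\Lambda$. It follows that $P(Q^2/S>x)=e^{-o(x)}$ as $x\to\infty$. Since $\chi^2_{1,1-\alpha}\sim2\log(1/\alpha)$, we get $\alpha^*=\alpha^{o(1)}$.

For the last claim, take $\phi(x)=1_{[x,\infty)}-1_{[0,\infty)}\in L^2(\R)$. As $F_*$ is uniform, $\Sigma$ is the covariance of a rescaled Brownian bridge, and $\lambda_j\propto j^{-2}$. We have $Q^2/S>\chi^2_{1,0.95}$ whenever
\[
\sum_jj^{-2}(1-Z_j^2)>3.92\Big(\sum_jj^{-4}Z_j^2\Big)^{1/2}.
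\]
Because $3.92\sqrt x\le7x+0.5488$, it suffices that
\[
8Z_1^2+\tfrac{11}{16}Z_2^2<\Theta,\qquad\Theta=1.096-\sum_{j\ge3}(j^{-2}+7j^{-4})Z_j^2 .
\]
For $0<\Theta\le1.096$, this ellipse has area $\pi\Theta/\sqrt{5.5}$, and the average squared norm of its points is below $0.395\,\Theta$. By Jensen's inequality, its Gaussian measure is at least $\Theta e^{-0.217}/(2\sqrt{5.5})>0.17\,\Theta$. Since $\E\Theta>0.56$, we obtain $\alpha^*>0.09$. \eop

\pf{Proof of Theorem \ref{th:len}}
(i) We use Le Cam's two-point method. Given $P\in\cB$, let $dP'=(1+b)\,dP$ with $\E b=0$, and mark quantities under $P'$ with a prime. The Hilbert space form of the mean distances gives
\begin{equation}\label{shift}
(\rho'-\rho)\Delta'=\E\xi b+2\sum_kp_k'|\mu_k'-\mu_k|^2-2(1-\rho)|\mu'-\mu|^2 .
\end{equation}
Fix a small $t>0$. We construct $b$ with $|b|\le2t$, $\E b^2\le t^2/n$ and $\rho'-\rho\ge c_t(s_n+1)/n$.

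If $s_n\ge1$, let $b$ be $t\xi1\{|\xi|\le s_n\}/s_n$ minus its mean. Since (\ref{lind}) holds along every such sequence of laws, $\E\xi b\ge ts_n/(2n)$ for $n\ge n_0$. Also $|\mu'-\mu|^2\le Ct^2/n$. For small $t$, (\ref{shift}) gives the required bound.

If $s_n<1$, let $b_0(x)$ be $1$ or $-1$ according as $x_1$ is above or below its median under $F_1$. Take $b=\pm tn^{-1/2}b_0(\X)1\{Y=L_1\}$, with the sign for which $\E\xi b\ge0$. Then (\ref{shift}) is at least
\[
2p_1(1-p_1)\,t^2n^{-1}\Big|\int\phi\,b_0f_1\Big|^2 .
\]
The last factor is one eighth of the energy distance between the two normalized halves of $F_1$. It is bounded below. Otherwise, by \textbf{C}1, the two halves would have a common weak limit along a subsequence. That limit would have a bounded density and be supported on a hyperplane, which is impossible.

For $t\le1/6$ we have $P'\in\cB'$. The total variation distance between the two $n$-fold products is at most $\frac12(e^{t^2}-1)^{1/2}$, which is below $1/2-\alpha$ for small $t$. Under $P$, an honest interval therefore contains both $\rho$ and $\rho'$ with probability at least $1/2-\alpha$.

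(ii) The expansions above also hold on $\cB'$, with other constants. Put $\hat s=\{\sum_i\hat V_i(\hat\rho_g)^2\}^{1/2}$, and consider any sequence of laws in $\cB'$. By (\ref{sum}), $n(\hat\rho_g-\rho)=O_P(s_n+1)$. The vector with entries $\hat V_i(\hat\rho_g)-\hat V_i(\rho)=(\rho-\hat\rho_g)A_i$ therefore has Euclidean norm $o_P(s_n+1)$.

Pass to subsequences on which $s_n$ is bounded or diverges, and use (\ref{delta}) and (\ref{clt}). This shows that $(\hat s+1)/(s_n+1)$ and its reciprocal are $O_P(1)$. Hence $n|\hat\rho_g-\rho|/(\hat s+1)=O_P(1)$ along every sequence.

For a large constant $C_\alpha$ and all large $n$, the interval $\hat\rho_g\pm C_\alpha(\hat s+1)/n$, replaced by $[0,1]$ if some $n_k<3$, is thus honest. Its length is $O_P((s_n+1)/n)$. The final assertion of the theorem follows from (i), (ii) and Theorem \ref{th:var}. \eop

\end{document}
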